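# Which Bad Values Come for Free? Exact Regret Exponents for Asymptotically Optimal Algorithms on Misspecified Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm built for a linear reward model can behave well on bandit instances far outside that model. We determine, instance by instance, how well it can behave, for finitely many arms, unit-variance Gaussian noise, and expected regret as the horizon $T$ grows. Call an algorithm *model-optimal* if it attains the optimal logarithmic regret constant on the realizable instances. To every reward vector $\mu$, however misspecified, we attach an index $\kappa(\mu)$. If $\kappa(\mu)\ge1$, some model-optimal algorithm has regret $O(\log T)$ on $\mu$. If $\kappa(\mu)<1$, every model-optimal algorithm has regret at least $T^{1-\kappa(\mu)-o(1)}$, and $O(T^{1-\kappa(\mu)})$ is attained. For Lebesgue-almost every feature matrix, a single anytime algorithm, not computationally efficient, attains these rates on all instances at once. The region $\kappa\ge1$ contains the robust region of Banerjee and Gopalan. For main-effects models it consists exactly of the instances with no suboptimal strict local maximum, and on all other instances of these models LinUCB has linear regret with positive probability.

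## 1 INTRODUCTION

Linear reward models are used because they save exploration, and they are rarely correct. Worst-case theory charges a regret proportional to the approximation error in every round [Lattimore et al., 2020]. Banerjee and Gopalan [2026] showed that this charge can vanish even when the error is large. They call an instance *robust* if least squares ranks the optimal arm first under every sampling distribution, and they prove that ε-greedy and LinUCB have sublinear regret on interior robust instances. They ask whether robustness is necessary in any sense, or whether a weaker condition, tied to the distributions an algorithm really uses, would suffice.

A necessary condition needs a constraint on the algorithm, since ignoring the features gives logarithmic regret everywhere. The natural constraint is that the algorithm should keep the full benefit of the model when the model is right. So we ask: which misspecified instances can be learned without losing anything on the realizable ones, and how large must the regret be on the rest?

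**Contribution and Organization of the Paper.** We answer both questions for finite-armed Gaussian bandits, asymptotically in $T$. Section 2 defines the index $\kappa$ and the *free region* $\{\kappa\ge1\}$. Section 3 proves three results.

- Any scale-invariant profile of polynomial regret guarantees has an exact price in logarithmic regret, and one anytime algorithm pays exactly that price (Theorem 3.1).
- For every feature matrix and every instance $\mu$, the best regret exponent of a model-optimal algorithm is $\max\{0,1-\kappa(\mu)\}$ (Theorem 3.2).
- For almost every feature matrix, one algorithm attains the best exponent on all instances (Theorems 3.4 and 3.5).

Section 4 describes the free region. It contains the robust region. For almost every feature matrix with more arms than features, there is also an open set on which $\kappa=0$. For main-effects models we compute $\kappa$ in closed form and show that freeness is necessary for unmodified LinUCB as well. Proofs are in the appendices.

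**Related Work.** Three lines of work are relevant.

The *first* gives sufficient conditions for low regret under misspecification. Besides robustness, these require the error to be small relative to the gaps [Liu et al., 2023, Zhang et al., 2023].

The *second* determines the optimal logarithmic constant inside a model [Graves and Lai, 1997, Lattimore and Szepesvári, 2017, Combes et al., 2017]. Our price is the Graves–Lai program with an instance-dependent right-hand side. Our algorithm follows the warm-up, verification and recovery pattern of Lattimore and Szepesvári. Tirinzoni et al. [2022] study the case where one of several given representations is correct, and their constraints split into two terms, as in (2) below.

The *third* shows that efficiency causes fragility. Ghosh et al. [2017] hide a good arm from a linear bandit algorithm by perturbing one mean, and Marinov and Zimmert [2021] give minimax frontiers for model selection. The closest work is that of Fan and Glynn [2021]. They show that optimal unstructured algorithms have heavy regret tails, that a misspecified noise law can make the regret polynomial, and that tails trade off against expected regret. Our lower bound uses the same change of measure. To our knowledge, the matching instance-wise upper bound for misspecified means, its simultaneous attainment, and the description of the free region are new.

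**Illustrative Examples.** The calculations for both examples are in Appendix D.

*Example 1: every exponent occurs.* Take features $(1,0)$, $(0,1)$, $(0,-1)$ and rewards $\mu=(1,2,-x)$ with $x\ge0$. The instance is robust exactly when $x>1$. For $0\le x\le1$ we have $\kappa(\mu)=x^2$. The best regret of a model-optimal algorithm is therefore $T^{1-x^2+o(1)}$, which moves continuously from logarithmic to almost linear as $\mu$ leaves the robust region.

*Example 2: free is much weaker than robust.* Let the arms be $x\in\{0,1\}^n$ with features $(1,x)$, and start from $\mu(x)=\sum_i x_i$. Changing a single reward by an amount exponentially small in $n$ can destroy robustness. In contrast, the instance stays free if every reward is changed by less than $1/2$, or if any strictly increasing function is applied to the rewards.

## 2 FREE INSTANCES FOR MULTI-ARMED BANDITS

**Problem Setting and Notation.** There are $K\ge2$ arms. An instance is a vector $\mu\in\mathbb R^K$, and a pull of arm $b$ returns $\mu_b$ plus independent $N(0,1)$ noise. Write $\Delta_b(\mu)=\max_c\mu_c-\mu_b$ and $\Delta_{\max}=\max_b\Delta_b(\mu)$. Let $N_b(T)$ count the pulls of $b$. The regret is $R_T(\mu)=\sum_b\Delta_b(\mu)\,\mathbb E_\mu N_b(T)$. Limits are taken as $T\to\infty$ with the instance fixed, and implied constants may depend on the instance.

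The *model* is a set $\mathcal M\subseteq\mathbb R^K$, whose members are called realizable. The main case is $\mathcal M=\mathrm{Range}(\Phi)$, where $\Phi\in\mathbb R^{K\times d}$ has rank $d$ and rows $\varphi_b^\top$. Nonlinear models are allowed in Section 3. We assume only that $\mathcal M$ is closed under positive scaling, or closed under adding a constant to all rewards.

Let $\nu$ have a unique optimal arm $a$. The instances *confusable* with $\nu$ are
$$\mathcal C(\nu)=\{\mu\in\mathbb R^K:\ \mu_a=\nu_a\text{ and }a\text{ is suboptimal for }\mu\}.$$
Playing $a$ cannot distinguish them from $\nu$. An *allocation* at $\nu$ is a vector $\alpha=(\alpha_b)_{b\ne a}\ge0$, read as "pull $b$ about $\alpha_b\log T$ times". Its *cost* is $\sum_{b\neq a}\alpha_b\Delta_b(\nu)$. Put
$$\|x\|_\alpha^2=\sum_{b\ne a}\alpha_bx_b^2,\qquad D_\alpha(\nu,\mu)=\tfrac12\|\mu-\nu\|_\alpha^2 .$$

**Definition 2.1 (*Target and Price*).** A *target* is a function $\rho:\mathbb R^K\to[0,1]$. An algorithm *meets* $\rho$ if $R_T(\mu)\le T^{1-\rho(\mu)+o(1)}$ for every $\mu$. The *price* of $\rho$ at an instance $\nu$ with unique optimal arm $a$ is
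$$c_\rho(\nu)=\min\Big\{\sum_{b\neq a}\alpha_b\Delta_b(\nu):\ \alpha\ge0,\ \ D_\alpha(\nu,\mu)\ge\rho(\mu)\ \ \forall\mu\in\mathcal C(\nu)\Big\}.\tag{1}$$

The allocation $\alpha_b=2/\Delta_b(\nu)^2$ is always feasible. The feasible set is closed and the cost has positive coefficients, so the minimizers form a nonempty compact set.

For the indicator $\rho=\mathbf 1_{\mathcal M}$, the price is the Graves–Lai constant. We denote it by $c^*(\nu)$ and its set of minimizers by $\mathcal A(\nu)$.

**Definition 2.2 (*Model-Optimal Algorithm*).** An algorithm is model-optimal if it meets $\mathbf 1_{\mathcal M}$ and $\limsup_T R_T(\nu)/\log T\le c^*(\nu)$ for every $\nu\in\mathcal M$ with a unique optimal arm.

**Definition 2.3 (*Index and Free Region*).** The index of $\mu\in\mathbb R^K$ is
$$\kappa(\mu)=\inf_{\nu}\ \max_{\alpha\in\mathcal A(\nu)}D_\alpha(\nu,\mu).$$
The infimum is over $\nu\in\mathcal M$ that have a unique optimal arm and satisfy $\mu\in\mathcal C(\nu)$, with $\inf\emptyset=\infty$. Let $\bar\kappa=\min\{\kappa,1\}$. We call $\mu$ *free* if $\kappa(\mu)\ge1$.

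Each such $\nu$ is a wrong explanation of the data. It recommends a suboptimal arm and predicts that arm's reward correctly. The index measures how much evidence optimal exploration collects against the most plausible wrong explanation. Realizable instances are free, by the constraints in (1).

## 3 INSTANCE DEPENDENT OPTIMAL ALGORITHMS

**The Price of a Target.** Call $\rho$ *admissible* if there is a finite set $Z\subset\mathbb R$ with the following property. Whenever $\mu_a\notin Z$, there is $u\in\mathbb R^K$ with $u_a=1$ such that $\rho(\mu+su)\ge\rho(\mu)$ for all sufficiently small $|s|$.

Every target invariant under positive scaling is admissible: take $Z=\{0\}$ and $u=\mu/\mu_a$. So is every target invariant under adding constants: take $Z=\emptyset$ and $u=\mathbf 1$. No continuity is required.

**Theorem 3.1.** *Let $\rho$ be a target.*

*(a) Every algorithm that meets $\rho$, even one that knows $T$, satisfies $\liminf_TR_T(\mu)/\log T\ge c_\rho(\mu)$ for each $\mu$ with a unique optimal arm.*

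*(b) If $\rho$ is admissible, the anytime Algorithm 1 satisfies $R_T(\mu)=O(\log T+T^{1-\rho(\mu)})$ for every $\mu$. If $\mu$ has a unique optimal arm, then*
$$R_T(\mu)\le(c_\rho(\mu)+o(1))\log T+O(T^{1-\rho(\mu)}).$$

For example, the constant target $\gamma$ has price $\gamma\sum_{b\neq a}2/\Delta_b$. Guaranteeing regret $T^{1-\gamma}$ everywhere thus costs a fraction $\gamma$ of the regret of using no features at all.

**The Algorithm.** Put $T_0=0$. Epoch $j\ge1$ consists of the rounds in $(T_{j-1},T_j]$, where
$$T_j=\lceil e^{j^2}\rceil,\quad m_j=\lceil\sqrt j\,\rceil,\quad\delta_j=j^{-1/8},\quad\eta_j=j^{-1/16},\quad A_j=\log(j+2).$$
A *$j$-candidate* is any $\nu\in\mathbb R^K$ with a unique optimal arm $a$, all other gaps at least $1/A_j$, and either $\nu_a\in Z$ or $\mathrm{dist}(\nu_a,Z)\ge1/A_j$. For each candidate, fix a minimizer $\alpha^\nu$ of (1).

> **Algorithm 1 (Guess, Audit, Commit).** In epoch $j$, use fresh samples in each of steps 1, 3 and 4.
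>
> 1. **Pilot.** Pull every arm $m_j$ times. Round the vector of sample means to a nearest point $p$ of the grid $\delta_j\mathbb Z^K$.
> 2. **Guess.** Among the $j$-candidates with $\|\nu-p\|_\infty\le\frac32\delta_j$, take one whose price is within $\delta_j$ of their infimum, by a choice fixed in advance for each $p$. Call it $\nu^j$ and its optimal arm $a$. If there is none, go to step 5.
> 3. **Audit.** Pull each $b\ne a$ exactly $n_b=m_j+\lceil2j(1+\eta_j)\alpha^{\nu^j}_b\rceil$ times. The epoch *passes with arm $a$* if each resulting sample mean is within $4\delta_j$ of $\nu^j_b$.
> 4. **Commit.** Let $I_j=\{\lfloor\sqrt j\rfloor,\dots,j\}$. Suppose every epoch $i\in I_j$ passed with arm $a$ and has $|\nu^i_a-\nu^j_a|\le6\delta_i$. Then play $a$ until the epoch ends, stopping early if, after some $s\ge m_j$ pulls, their mean differs from $\nu^j_a$ by more than $4\delta_j$.
> 5. **Recover.** Give the remaining rounds of the epoch to a single copy of UCB, which ignores the features and keeps its own clock and samples across epochs.

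Finitely many early epochs may be too short to finish steps 1–3. These do not pass.

**The Best Exponent on Each Instance.** The next theorem gives the necessary and sufficient condition.

**Theorem 3.2.** *Let $\mu\in\mathbb R^K$ be arbitrary.*

*(a) If $\kappa(\mu)<1$, every model-optimal algorithm has $R_T(\mu)\ge T^{1-\kappa(\mu)-o(1)}$.*

*(b) Some anytime model-optimal algorithm has $R_T(\mu)=O(\log T+T^{1-\bar\kappa(\mu)})$.*

*Hence a model-optimal algorithm can have logarithmic regret on $\mu$ if and only if $\mu$ is free.*

In part (b) the algorithm may depend on $\mu$, because different instances can favor different members of $\mathcal A(\nu)$. Generically this conflict disappears.

**Definition 3.3 (*Regular Model*).** Let $\mathcal S_{a,v}$ be the set of $\nu\in\mathcal M$ with unique optimal arm $a$ and $\nu_a=v$. The model is *regular* if, for all $a$ and $v$, the instances with $|\mathcal A(\nu)|=1$ are dense in $\mathcal S_{a,v}$.

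**Theorem 3.4.** *Let $\mathcal M$ be regular. Then Algorithm 1 with target $\bar\kappa$ is model-optimal, and*
$$R_T(\mu)=O(\log T+T^{1-\bar\kappa(\mu)})\quad\text{for every }\mu\in\mathbb R^K.$$
*On every free $\mu$ with a unique optimal arm, $R_T(\mu)/\log T\to c_{\bar\kappa}(\mu)$, and no algorithm that meets $\bar\kappa$ has a smaller constant.*

**Theorem 3.5.** *$\mathrm{Range}(\Phi)$ is regular for Lebesgue-almost every $\Phi\in\mathbb R^{K\times d}$, and for almost every $\Phi$ whose first column is $\mathbf 1$.*

## 4 STRUCTURE OF FREE REGIONS

From now on $\mathcal M=\mathrm{Range}(\Phi)$. Fix $\nu\in\mathcal M$ with unique optimal arm $a$, an instance $\mu\in\mathcal C(\nu)$, and $\alpha\in\mathcal A(\nu)$. Let $f\in\mathcal M$ be an $\alpha$-weighted least squares fit of $\mu$ subject to $f_a=\mu_a$. By Pythagoras,
$$D_\alpha(\nu,\mu)=D_\alpha(\nu,f)+D_\alpha(f,\mu).\tag{2}$$
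The first term is at least $1$ if the fit prefers another arm to $a$, which is the effect that robustness guarantees. The second term is lack of fit. Freeness is weaker than robustness in two ways: it credits both terms, and it concerns only the optimal designs.

Let $\mathcal R$ be the robust region of Banerjee and Gopalan. It consists of the $\mu$ with a unique optimal arm $k$ such that every nonsingular weighted least squares fit of $\mu$ ranks $k$ strictly first. Let $\Delta_{\rm rob}(\mu)$ be the infimum, over these fits, of the margin by which $k$ leads.

**Theorem 4.1.** *For every $\Phi$, robust instances are free. Algorithm 1 with target $\mathbf 1_{\mathcal M\cup\mathcal R}$ is model-optimal, and on every $\mu\in\mathcal R$,*
$$\limsup_T\frac{R_T(\mu)}{\log T}\le\frac{8d\,\Delta_{\max}}{\Delta_{\rm rob}(\mu)^2}.$$

For comparison, Corollary 3.9 of Banerjee and Gopalan bounds the regret of LinUCB on these instances at order $\log^2T$.

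A *basis* is a set $B$ of $d$ arms with linearly independent features. The *basic solution* of $\mu$ on $B$ is the member of $\mathcal M$ that agrees with $\mu$ on $B$. One misleading basic solution destroys robustness. The next result identifies misleading bases that also force almost linear regret.

**Theorem 4.2.** *Let $\nu$ be the basic solution of $\mu$ on $B$. Suppose $\nu$ has a unique optimal arm $a\in B$, and that $a$ is suboptimal for $\mu$. Write $g_b=\Delta_b(\nu)$ and $\varphi_b=\sum_{i\in B}c_{bi}\varphi_i$. If*
$$\sum_{i\in B}c_{bi}^2g_i<g_b\quad\text{and}\quad\sum_{i\in B}c_{bi}^2g_i^2\le g_b^2\qquad\text{for all }b\notin B,\tag{3}$$
*then $\kappa(\mu)=0$. For almost every $\Phi$ with $K>d$, such instances include a nonempty open set.*

**Main-Effects Models.** Let the arms be $x\in[q_1]\times\dots\times[q_n]$, with each $q_i\ge2$, and let $\mathcal M$ consist of the additive functions $x\mapsto\sum_i\theta_i(x_i)$. Here $K=\prod_iq_i$ and $d=1+\sum_i(q_i-1)$.

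Write $b\sim a$ if two arms differ in exactly one factor, so each arm has $d-1$ neighbors. A *spurious maximum* of $\mu$ is a suboptimal arm that is strictly better than all its neighbors.

**Theorem 4.3.** *The main-effects model is regular, and for every $\mu\in\mathbb R^K$,*
$$\kappa(\mu)=\min_{a\text{ suboptimal}}\#\{b\sim a:\mu_b\ge\mu_a\}.$$

*(a) An instance is free if and only if it has no spurious maximum. If it is free and has unique optimal arm $k$, then $c_{\bar\kappa}(\mu)=\sum_{b\sim k}2/\Delta_b(\mu)$.*

*(b) Let $a$ be a spurious maximum of $\mu$, and let $\nu\in\mathcal M$ agree with $\mu$ on $a$ and its neighbors. Suppose an algorithm meets $\mathbf 1_{\mathcal M}$ and has $\limsup_TR_T(\nu)/\log T\le(1+\varepsilon)c^*(\nu)$, where $0\le\varepsilon\le1$. Then $R_T(\mu)\ge T^{1-C\sqrt\varepsilon-o(1)}$, where $C$ depends only on $\mu$.*

The constant in (a) is that of unimodal bandits [Combes and Proutière, 2014]. What is new is maximality: an optimal algorithm for additive rewards can be extended to all instances without a spurious maximum, and to no other instance. Part (b) shows that nearly optimal algorithms face nearly the same obstruction.

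LinUCB faces it too. In round $t$ it maximizes $\varphi_b^\top\hat\theta_t+\sqrt{\beta_t}\|\varphi_b\|_{V_t^{-1}}$, where $\hat\theta_t$ is the ridge estimate and $V_t$ the regularized design matrix [Abbasi-Yadkori et al., 2011].

**Proposition 4.4.** *In a main-effects model, run LinUCB with a fixed positive regularizer and with $\beta_t/\log t$ converging to a positive constant. If $a$ is a spurious maximum of $\mu$, then $N_a(T)/T\to1$ with positive probability.*

## 5 DISCUSSION AND LIMITATIONS

Among model-optimal algorithms, the free region is the exact replacement for the robust region, and $\kappa$ gives the rate outside it. Several limits of the result should be kept in view.

First, the results are asymptotic. The lower-order terms depend on $K$, because the pilot samples every arm. We do not bound $c_{\bar\kappa}$ independently of $K$ for general features, and we make no claim of computational efficiency.

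Second, the exponents describe expected regret. On an instance with a unique optimal arm, Algorithm 1 almost surely makes only finitely many wrong commitments. Its polynomial regret comes from unlikely but long mistakes.

Third, we do not characterize the instances on which unmodified LinUCB or ε-greedy succeed. Proposition 4.4 gives necessity for LinUCB in main-effects models, and sufficiency is open. Contextual bandits and Markov decision processes are also outside our scope.

## A Proofs of the Lower Bounds

**Lemma A.1.** *Let $\nu$ have unique optimal arm $a$. Suppose that along a sequence of horizons, $\mathbb E_\nu N_b(T)/\log T\to\alpha_b<\infty$ for all $b\ne a$. Then along that sequence, $R_T(\mu)\ge T^{1-D_\alpha(\nu,\mu)-o(1)}$ for every $\mu\in\mathcal C(\nu)$.*

*Proof.* Let $E=\{N_a(T)\ge T/2\}$. Markov's inequality gives $\mathbb P_\nu(E)\to1$. Since $\mu_a=\nu_a$, the chain rule and data processing for relative entropy give
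$$(D_\alpha(\nu,\mu)+o(1))\log T=\mathrm{KL}(\mathbb P_\nu\|\mathbb P_\mu)\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_\mu(E)}-\log2 .$$
Hence $\mathbb P_\mu(E)\ge T^{-D_\alpha(\nu,\mu)-o(1)}$. Finally, $R_T(\mu)\ge\frac12\Delta_a(\mu)\,T\,\mathbb P_\mu(E)$. ∎

**Proof of Theorem 3.1(a).** Call the instance $\nu$ and suppose the lower limit is finite. Choose horizons attaining it along which the normalized pull counts converge to some $\alpha$. The algorithm meets $\rho$, so Lemma A.1 forces $D_\alpha(\nu,\mu)\ge\rho(\mu)$ for all $\mu\in\mathcal C(\nu)$. Thus $\alpha$ is feasible in (1), and its cost equals the lower limit. ∎

**Proof of Theorem 3.2(a).** Fix $\nu$ as in Definition 2.3. For a model-optimal algorithm, every sequence of horizons has a subsequence along which the normalized pull counts under $\nu$ converge. The limit is feasible for $\mathbf 1_{\mathcal M}$, by the preceding argument, and costs at most $c^*(\nu)$. It therefore belongs to $\mathcal A(\nu)$. Lemma A.1 yields
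$$\liminf_T\frac{\log R_T(\mu)}{\log T}\ge1-\max_{\alpha\in\mathcal A(\nu)}D_\alpha(\nu,\mu).$$
Now take the supremum of the right side over $\nu$. ∎

## B Analysis of Algorithm 1

We prove Theorem 3.1(b). Fix $\mu$. If $T$ lies in epoch $j$, then $j^2=(1+o(1))\log T$. Any fixed number of initial epochs contributes $O(1)$ regret.

Generate rewards from independent stacks: one for each arm, epoch, and step 1, 3 or 4, and one for each arm for UCB. Steps 1–3 of different epochs are then independent.

A $j$-candidate has price at most $2KA_j$, because $\alpha_b=2/\Delta_b^2$ is feasible. Its gaps are at least $1/A_j$, so
$$\|\alpha^\nu\|_1\le2KA_j^2.\tag{4}$$

Call epoch $j$ *good* if, in each of its $3K$ stacks, the mean of the first $s$ rewards is within $\delta_j$ of its expectation for all $s\ge m_j$. Let $S_s$ be the sum of the first $s$ noise terms in a stack. Ville's inequality for $\exp(\pm\delta_jS_s-\delta_j^2s/2)$ gives
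$$\mathbb P(\text{epoch }j\text{ is not good})\le p_j:=6K\exp(-j^{1/4}/2).$$

**Step 1: good epochs.** In a good epoch, $\|p-\mu\|_\infty\le\frac32\delta_j$, so any guess satisfies $\|\nu^j-\mu\|_\infty\le3\delta_j$.

Suppose $\mu$ has a unique optimal arm $k$. For large $j$, $\mu$ is itself a $j$-candidate. Hence a guess exists, its optimal arm is $k$, and $c_\rho(\nu^j)\le c_\rho(\mu)+\delta_j$. The audit passes. If all epochs in $I_j$ are good and $j$ is large, the algorithm commits to $k$ and does not stop early.

If $\mu$ has several optimal arms, there is no guess in a good epoch with large $j$, since $6\delta_j<1/A_j$.

**Step 2: pilots and audits.** The pilot costs $O(\sqrt j)$. Suppose the optimal arm is unique. In a good epoch with large $j$, the gaps of $\nu^j$ and $\mu$ differ by at most $6\delta_j$. By (4), the audit costs at most
$$2j(1+\eta_j)\big(c_\rho(\mu)+\delta_j+12K\delta_jA_j^2\big)+O(\sqrt j)=2j\,(c_\rho(\mu)+o(1)).$$
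In any epoch the audit costs $O(jA_j^2)$, so epochs that are not good contribute $O(p_jjA_j^2)$ in expectation. Summing over epochs gives $(c_\rho(\mu)+o(1))\log T$. With several optimal arms, the sum is $o(\log T)$.

**Step 3: wrong commitments with an inaccurate prediction.** Suppose epoch $j$ commits to a suboptimal arm $a$ with $|\nu^j_a-\mu_a|>5\delta_j$. Continuing after $s\ge m_j$ pulls requires the mean noise to exceed $\delta_j$ in absolute value. The expected length of the commitment is therefore at most
$$m_j+\sum_{s\ge1}2e^{-s\delta_j^2/2}\le m_j+4/\delta_j^2=o(j).$$
These commitments cost $o(\log T)$ in total.

**Step 4: wrong commitments with an accurate prediction.** Put $r=\rho(\mu)$. If $r=0$, the bound $O(T)$ is trivial, so assume $r>0$.

Fix a suboptimal arm $a$. Let $B_i$ be the event that epoch $i$ passes with arm $a$ and $|\nu^i_a-\mu_a|\le11\delta_i$. We claim that for all large $i$,
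$$\mathbb P(B_i)\le e^{-2ir}.\tag{5}$$

Condition on a pilot whose guess $\nu$ has optimal arm $a$ and $|\nu_a-\mu_a|\le11\delta_i$. Write $\alpha=\alpha^\nu$. We construct $\mu'\in\mathcal C(\nu)$ with $\rho(\mu')\ge r$ and $\|\mu'-\mu\|_\infty\le C\delta_i$, where $C$ depends only on $\mu$ and $\rho$.

- Suppose $\mu_a\in Z$. For large $i$ we have $11\delta_i<1/A_i$, so the definition of a candidate forces $\nu_a\in Z$. As $Z$ is finite, $\nu_a=\mu_a$ for large $i$. Take $\mu'=\mu$.
- Suppose $\mu_a\notin Z$. Take $\mu'=\mu+(\nu_a-\mu_a)u$, with $u$ given by admissibility. For large $i$, we have $\rho(\mu')\ge r$ and $a$ remains suboptimal.

Feasibility of $\alpha$ gives $\|\mu'-\nu\|_\alpha\ge\sqrt{2r}$. Put $x_b=(|\mu_b-\nu_b|-4\delta_i)_+$. By the triangle inequality and (4),
$$\|x\|_\alpha\ge\sqrt{2r}-(C+4)\delta_i\sqrt{2K}A_i .$$
To pass the audit, each sample mean must deviate by at least $x_b$ in a prescribed direction whenever $x_b>0$. The samples are independent, so this has probability at most
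$$\exp\Big(-\tfrac12\sum_{b\ne a}n_bx_b^2\Big)\le\exp\big(-i(1+\eta_i)\|x\|_\alpha^2\big).$$
Since $\delta_iA_i=o(\eta_i)$, the right side is at most $e^{-2ir}$ for large $i$, uniformly over the guess. This proves (5).

If epoch $j$ commits to $a$ with $|\nu^j_a-\mu_a|\le5\delta_j$, then $B_i$ occurs for every $i\in I_j$. These events are independent, and $\sum_{i\in I_j}2i\ge j^2+\lfloor\sqrt j\rfloor$. For large $j$, such a commitment therefore has probability at most $e^{-rj^2-r\lfloor\sqrt j\rfloor}$.

Up to time $T$, the commitment lasts at most $\min\{T,T_j\}\le2T^{1-r}e^{rj^2}$ rounds. Because $\sum_je^{-r\lfloor\sqrt j\rfloor}<\infty$, the total expected cost over all epochs and arms is $O(T^{1-r})$.

**Step 5: recovery.** Anytime UCB has expected regret $O(\log(N+2))$ over its first $N$ rounds [Lattimore and Szepesvári, 2020, Chapter 8]. The number $N\le T$ of rounds it receives is determined by the other stacks, so it is independent of UCB's rewards. Recovery thus costs $O(\mathbb E\log(N+2))=O(\log T)$.

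If the optimal arm is unique, Step 1 shows that a large epoch $j$ uses recovery with probability at most $\sum_{i\ge\lfloor\sqrt j\rfloor}p_i$. This decays faster than any power of $j$. The last epoch $J$ that uses recovery therefore has $\mathbb EJ^2<\infty$. Since $N\le T_J$, recovery then costs $O(1)$.

Adding Steps 2–5 proves both bounds. ∎

## C Proofs of the Remaining Results of Section 3

**Proof of Theorem 3.2(b).** Define $\rho=\max\{\mathbf 1_{\mathcal M},\ \bar\kappa(\mu)\mathbf 1_{\{\mu\}}\}$. This target is admissible with $Z=\{0,\mu_1,\dots,\mu_K\}$, by the closure property of $\mathcal M$.

Let $\nu\in\mathcal M$ have a unique optimal arm. Compared with $\mathbf 1_{\mathcal M}$, the program (1) has at most one new constraint, namely $D_\alpha(\nu,\mu)\ge\bar\kappa(\mu)$ when $\mu\in\mathcal C(\nu)$. By Definition 2.3, some $\alpha\in\mathcal A(\nu)$ satisfies it. Hence $c_\rho(\nu)=c^*(\nu)$, and Theorem 3.1(b) applies. ∎

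**Proof of Theorem 3.4.** Scaling all instances by $s>0$ divides optimal allocations by $s^2$, and adding a constant leaves them unchanged. So $\kappa$ has the same invariance as $\mathcal M$, and $\bar\kappa$ is admissible. Also $\bar\kappa=1$ on $\mathcal M$. By Theorem 3.1, it remains to show that $c_{\bar\kappa}(\nu)\le c^*(\nu)$ for $\nu\in\mathcal S_{a,v}$.

Choose $\nu^n\to\nu$ in $\mathcal S_{a,v}$ with $\mathcal A(\nu^n)=\{\alpha^n\}$. Note that $\mathcal C(\nu^n)=\mathcal C(\nu)$.

Take $\alpha\in\mathcal A(\nu)$ and put $\epsilon_n=\|\nu^n-\nu\|_\alpha\to0$. Every $\nu'\in\mathcal M\cap\mathcal C(\nu)$ has $\|\nu'-\nu^n\|_\alpha\ge\sqrt2-\epsilon_n$. Thus $2\alpha/(\sqrt2-\epsilon_n)^2$ is feasible at $\nu^n$ for large $n$, and $\limsup_nc^*(\nu^n)\le c^*(\nu)$.

It follows that $(\alpha^n)$ is bounded. Any limit point $\bar\alpha$ costs at most $c^*(\nu)$ at $\nu$. For each $\mu\in\mathcal C(\nu)$, Definition 2.3 and the uniqueness of $\alpha^n$ give $D_{\alpha^n}(\nu^n,\mu)\ge\kappa(\mu)$. In the limit, $D_{\bar\alpha}(\nu,\mu)\ge\kappa(\mu)$. So $\bar\alpha$ is feasible for $\bar\kappa$. ∎

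**Proof of Theorem 3.5.** By scaling, it suffices to treat each arm $a$ and each $v\in\{-1,0,1\}$. Fix $\varphi_a\ne0$ and $\theta$ with $\varphi_a^\top\theta=v$. Put $\psi_b=\varphi_b-\varphi_a$ for $b\neq a$. Arm $a$ is uniquely optimal for $\Phi\theta$ exactly when $g_b=-\psi_b^\top\theta>0$ for all $b\neq a$.

In that case put $z_b=\psi_b/g_b$ and $w_b=\alpha_bg_b^2$. The confusable realizable instances are $\Phi(\theta+h)$ with $\varphi_a^\top h=0$ and $\max_bz_b^\top h>1$. The program for $c^*$ becomes
$$\text{minimize }\sum_b\frac{w_b}{g_b}\quad\text{over }w\ge0\text{ with }\ \tfrac12\sum_bw_b(z_b^\top h)^2\ge1\text{ for all such }h.$$

The feasible set depends on $(z_b)$ but not on $(g_b)$. With $(z_b)$ fixed, the value is a finite concave function of $(1/g_b)_b\in(0,\infty)^{K-1}$, and every minimizer is a supergradient of it. A concave function is differentiable almost everywhere, so the minimizer is unique for almost every $(g_b)$.

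The map $(z_b,g_b)\mapsto g_bz_b$ is a diffeomorphism from $\{z:z^\top\theta=-1\}\times(0,\infty)$ onto the half-space $\{\psi:\psi^\top\theta<0\}$. Hence, for each $\theta$, non-uniqueness occurs only on a null set of $(\psi_b)_b$.

All sets involved are semialgebraic, hence measurable. By Fubini's theorem, for almost every $\Phi$, non-uniqueness occurs only on a null subset of the hyperplane $\{\theta:\varphi_a^\top\theta=v\}$. The parameters making $a$ uniquely optimal form a relatively open subset of this hyperplane, so the points of uniqueness are dense in it.

If the first column is $\mathbf 1$, apply the same argument with $\psi_b$ and $z_b$ restricted to vectors whose first coordinate is zero. ∎

## D Proofs for Section 4 and the Examples

**Proof of Theorem 4.1.** Every nonsingular weighted least squares fit of $\mu$ is a convex combination of its basic solutions [Forsgren, 1996]. If $\mu$ is robust with optimal arm $k$, each basic solution ranks $k$ strictly first. So all fits lie in a compact subset of $\mathcal M$ on which $k$ is strictly first. In particular $\Delta_{\rm rob}(\mu)>0$.

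Let $\nu\in\mathcal M$ have unique optimal arm $a$, with $\mu\in\mathcal C(\nu)$, and let $\alpha\in\mathcal A(\nu)$. Let $f^\epsilon$ be the fit of $\mu$ with weight $1/\epsilon$ on $a$ and weight $\alpha_b+\epsilon$ on each $b\ne a$. By Pythagoras and $\mu_a=\nu_a$,
$$\frac{(f^\epsilon_a-\nu_a)^2}{\epsilon}+\|f^\epsilon-\nu\|_\alpha^2\le\sum_{b\ne a}(\alpha_b+\epsilon)(\mu_b-\nu_b)^2 .$$
A limit point $f$ as $\epsilon\to0$ has $f_a=\nu_a$ and $f_k>f_a$. So $f\in\mathcal M\cap\mathcal C(\nu)$, and $D_\alpha(\nu,\mu)\ge D_\alpha(\nu,f)\ge1$.

Thus $\mu$ is free. The bound holds for every $\alpha\in\mathcal A(\nu)$, so the scale-invariant target $\mathbf 1_{\mathcal M\cup\mathcal R}$ has price $c^*$ on $\mathcal M$. Theorem 3.1(b) gives model-optimality.

To bound the price at $\mu$, use the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Chapter 21]. It provides a distribution $\lambda$ on the arms with $\|\varphi_b\|_{V^{-1}}^2\le d$ for all $b$, where $V=\sum_b\lambda_b\varphi_b\varphi_b^\top$.

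Let $\mu'\in\mathcal C(\mu)$ be robust or realizable, and let $\theta,\theta'$ be the $\lambda$-weighted fits of $\mu,\mu'$. Under $\theta'$, some arm $b$ beats $k$. Hence
$$\Delta_{\rm rob}(\mu)\le(\varphi_k-\varphi_b)^\top(\theta-\theta')\le2\sqrt d\,\|\theta-\theta'\|_V\le2\sqrt d\,\|\mu-\mu'\|_\lambda .$$
So $\alpha=8d\lambda/\Delta_{\rm rob}(\mu)^2$ is feasible, and it costs at most $8d\Delta_{\max}/\Delta_{\rm rob}(\mu)^2$. ∎

**Proof of Theorem 4.2.** Let $B'=B\setminus\{a\}$. We show that the only optimal allocation at $\nu$ is $\alpha^\circ$, which puts $2/g_i^2$ on each $i\in B'$ and nothing elsewhere. Since $\mu=\nu$ on $B$, this gives $\kappa(\mu)=0$.

For feasibility, let $h\in\mathcal M$ have $h_a=0$ and $\sum_{i\in B'}h_i^2/g_i^2<1$. Then $h_i<g_i$ on $B'$. For $b\notin B$, Cauchy–Schwarz and (3) give $h_b=\sum_{i\in B'}c_{bi}h_i\le g_b$. So $a$ remains optimal for $\nu+h$, as required.

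For optimality and uniqueness, fix $i\in B'$. Take the member of $\mathcal M$ that exceeds $\nu$ at $i$ by slightly more than $g_i$ and agrees with $\nu$ on the rest of $B$. It is confusable with $\nu$, so every feasible $\alpha$ satisfies
$$\alpha_i+\sum_{b\notin B}\alpha_bc_{bi}^2\ge2/g_i^2 .$$
Multiply by $g_i$ and sum over $i\in B'$. By (3), the cost of $\alpha$ is at least $\sum_{i\in B'}2/g_i$, with equality only for $\alpha=\alpha^\circ$.

Finally, for almost every $\Phi$ with $K>d$, a facet of $\mathrm{conv}\{\varphi_b\}$ contains exactly $d$ of the features, and they form a basis $B$. Some $\nu^0\in\mathcal M$ is then constant on $B$ and strictly smaller off $B$. Take $\mu$ close to $\nu^0$ on $B$, with a strict maximizer $a$ within $B$, and with $\mu_b>\mu_a$ for some $b\notin B$. These conditions define a nonempty open set. On it, the $g_i$ with $i\in B$ are small and the other gaps are bounded below, so (3) holds. ∎

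**Proof of Theorem 4.3.** Let $\nu\in\mathcal M$ have unique optimal arm $a$. Index the neighbors of $a$ by pairs $e=(i,l)$ with $l\ne a_i$, and let $g_e$ be their gaps. Write $x\ni e$ if $x_i=l$. For an allocation $\alpha$, put
$$H_e=\sum_{x\ni e}\alpha_x,\qquad H_{ee'}=\sum_{x\ni e,\ x\ni e'}\alpha_x .$$
By additivity, the cost of $\alpha$ is $\sum_eg_eH_e$.

Let $\alpha$ be feasible for $\mathbf 1_{\mathcal M}$, and let $e,e'$ belong to different factors. For $t>g_e$ and $s\in\mathbb R$, the instance $\nu+t(\mathbf 1_{x\ni e}-s\mathbf 1_{x\ni e'})$ lies in $\mathcal M\cap\mathcal C(\nu)$. Letting $t\downarrow g_e$ gives $H_e-2sH_{ee'}+s^2H_{e'}\ge2/g_e^2$. Taking $s=0$ and then $s=H_{ee'}/H_{e'}$, we obtain
$$H_e\ge\frac2{g_e^2},\qquad H_e-\frac2{g_e^2}\ge\frac{H_{ee'}^2}{H_{e'}}.\tag{6}$$
The first inequality also holds when there is only one factor.

Conversely, if $a$ is suboptimal for an additive function, then some neighbor beats it. So putting $2/g_e^2$ on each neighbor is feasible, and $c^*(\nu)=\sum_e2/g_e$. An optimal allocation has $H_e=2/g_e^2$ for all $e$. By (6) it has all $H_{ee'}=0$, so it is supported on the neighbors. It is therefore unique, and the model is regular.

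Now fix $\mu$ and a suboptimal arm $a$. In Definition 2.3, the gaps $g_b>0$ of the neighbors of $a$ can be chosen independently, and
$$D_\alpha(\nu,\mu)=\sum_{b\sim a}\Big(1-\frac{\mu_a-\mu_b}{g_b}\Big)^2 .$$
The infimum of a summand is $0$ if $\mu_b<\mu_a$, and $1$ otherwise. This proves the formula for $\kappa$, and with it the first claim of (a).

Let $\mu$ be free with unique optimal arm $k$. An instance $\mu'\in\mathcal C(\mu)$ either has $\bar\kappa(\mu')=0$ or has a neighbor $b\sim k$ with $\mu'_b\ge\mu_k$. So putting $2/\Delta_b^2$ on each neighbor is feasible for $\bar\kappa$. Conversely, raising a single neighbor's reward to just above $\mu_k$ creates no spurious maximum. Every feasible allocation therefore has $\alpha_b\ge2/\Delta_b^2$ for each $b\sim k$. This proves (a).

For (b), write $c^*=c^*(\nu)$. Any limit point $\alpha$ of the normalized pull counts under $\nu$ is feasible and costs at most $(1+\varepsilon)c^*$. Hence $H_e-2/g_e^2\le\varepsilon c^*/g_e$ and $H_{e'}\le2c^*/g_{e'}$. By (6), an arm $x$ that contains both $e$ and $e'$ has
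$$\alpha_x\le H_{ee'}\le c^*\sqrt{2\varepsilon/(g_eg_{e'})}.$$
The instances $\mu$ and $\nu$ differ only on such arms, so $D_\alpha(\nu,\mu)\le C\sqrt\varepsilon$. Lemma A.1 completes the proof. ∎

**Proof of Proposition 4.4.** Let $\nu=\Phi\theta$ agree with $\mu$ on $a$ and its neighbors, so that $a$ is uniquely optimal for $\nu$. Call all other arms *remote*. We first run LinUCB on $\nu$ and write $\Delta_b=\Delta_b(\nu)$ and $\sigma_b(t)=\sqrt{\beta_t}\|\varphi_b\|_{V_t^{-1}}$.

Let $S_b$ be the sum of the noise terms observed on arm $b$. The law of the iterated logarithm gives, almost surely,
$$\|\hat\theta_t-\theta\|_{V_t}\le O(1)+\sum_{b:N_b>0}\frac{|S_b|}{\sqrt{N_b}}=o(\sqrt{\beta_t}).$$
So the index of arm $b$ is $\nu_b+(1+o(1))\sigma_b(t)$.

Whenever $b\ne a$ is played, $\sigma_b(t)\ge\Delta_b-o(1)$. Since $\sigma_b^2\le\beta_t/N_b$, it follows that $N_b(t)=O(\log t)$. Thus $N_a(t)/t\to1$ and $\sigma_a(t)\to0$.

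Whenever $a$ is played, $\sigma_b\le\Delta_b+o(1)$ for all $b$. Arm $a$ was played within $O(\log t)$ rounds before $t$, and $V_t$ is increasing. So $\sigma_b(t)\le\Delta_b+o(1)$ for all $t$.

Suppose a remote arm $x$ is played infinitely often. Let $G$ be a limit point of the bounded matrices $\beta_tV_t^{-1}$ along those rounds. Let $\psi_e$ be the feature of neighbor $e$ minus $\varphi_a$, so that $\varphi_x-\varphi_a=\sum_{e:\,x\ni e}\psi_e$. Then
$$\|\varphi_a\|_G=0,\qquad\|\psi_e\|_G\le g_e,\qquad\Big\|\sum_{e:\,x\ni e}\psi_e\Big\|_G\ge\sum_{e:\,x\ni e}g_e .$$
Equality holds in the triangle inequality. Hence $y=\psi_e/g_e-\psi_{e'}/g_{e'}$ has $\|y\|_G=0$ for two distinct $e,e'$ contained in $x$.

But $\varphi_a$ and the $\psi_e$ are linearly independent, so there is $h$ with $\varphi_a^\top h=0$ and $y^\top h=1$. Then $h^\top V_th=O(\log t)$, and $\|y\|^2_{V_t^{-1}}\ge1/(h^\top V_th)$ gives $\|y\|_G>0$. This is a contradiction.

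So for some $t_0$, the event $E$ that no remote arm is played after round $t_0$ and $N_a(T)/T\to1$ has positive probability under $\nu$. Consider the environment with means $\mu$ up to round $t_0$ and $\nu$ afterwards. Its law is equivalent to $\mathbb P_\nu$, and it agrees with $\mathbb P_\mu$ on $E$. Hence $\mathbb P_\mu(E)>0$. ∎

**Calculations for Example 1.** The basic solutions are $(1,2,-2)$ and $(1,x,-x)$, so the instance is robust exactly when $x>1$.

Let $0\le x\le1$. No realizable $\nu$ with $\nu_3=-x$ makes arm 3 uniquely optimal. So only $\nu=(1,s,-s)$ with $|s|<1$ enters Definition 2.3. Feasibility means $\alpha_2+\alpha_3\ge2/(1-|s|)^2$, and optimal allocations use only the arm or arms with the smaller gap.

For $s\ge0$, the maximum in Definition 2.3 is $(2-s)^2/(1-s)^2\ge4$. For $s<0$ it is $(x+|s|)^2/(1-|s|)^2$. The infimum is $x^2$.

**Calculations for Example 2.** Take the basis consisting of the arm $0$ and the arms $e_j+\sum_{i<j,\ j-i\text{ odd}}e_i$ for $j=1,\dots,n$. Add $\epsilon$ to the reward of $e_1$. The coefficient of factor $j$ in the basic solution becomes $1+\epsilon c_j$, where $c_1=1$ and $c_j=-\sum_{i<j,\ j-i\text{ odd}}c_i$.

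The signs of the $c_j$ alternate, $|c_2|=|c_3|=1$, and $|c_j|=|c_{j-1}|+|c_{j-2}|$ for $j\ge4$. So $|c_n|$ is the Fibonacci number $F_{n-1}$.

For $n\ge6$, the choice $\epsilon=-2/c_n$ leaves the all-ones arm optimal but makes the last fitted coefficient $-1$. The instance is then not robust. The modifications claimed to be free leave every suboptimal arm with a strictly better neighbor, so Theorem 4.3 applies.
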